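\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ps}{Proposition}[section]
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}

\title{A Short Proof of the Convergence Rate for Repeated Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimator of Qiu, Dai and Zhu for a density that is one of many drawn from a common population. It maximizes the likelihood in an exponential family learned by functional principal component analysis. We give a short, self-contained proof of their main theorem, a rate of convergence in Kullback--Leibler divergence. The fitting step reduces to a lower bound on $e^x-1-x$, which gives both the existence of the estimator and an oracle inequality. The training step reduces to one identity on the leading sample eigenspace, read in two norms. The proof does not use their condition linking the derivatives of the eigenfunctions to the eigenvalues, nor two of their five growth conditions. It needs only one eigengap and gives a smaller training error.
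\end{abstract}

\section{Introduction}

When a variable is recorded in many related subpopulations, the well-sampled ones can be used to learn a model for the rest. \citet{qdz} do this by applying functional principal component analysis (FPCA) to pre-smoothed log-densities. The leading eigenfunctions become the sufficient statistics of an exponential family, in which a new sample is fitted by the maximum likelihood estimate (MLE). Their main result (Theorem~5.1 in the arXiv version, whose numbering we use) bounds the Kullback--Leibler (KL) loss by a training error, a truncation bias and a fitting error. The objective of this work is a simple proof of that theorem.

FPCA for densities goes back to \citet{kneip}. \citet{petersen} and \citet{hron} first transform the densities to a linear space, and \citet{steyer} avoid pre-smoothing through a latent Gaussian model. For the theorem considered here, the only earlier proof we know of is in the supplement of \citet{qdz}. We did not have access to that supplement, so our comparisons refer to the statements and discussion in their main text.

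The classical analysis of exponential families of growing dimension is due to \citet{barron}; see also \citet{butucea}. It first locates the information projection of the true density near a good approximant, and then locates the MLE near that projection. The first step requires the $L^2$ approximation error, multiplied by the largest ratio of the $L^\infty$ and $L^2$ norms on the model, to vanish. The second half of condition (C1) in \citet{qdz} has this form. KL oracle inequalities for penalized exponential models were obtained by \citet{castellan} and, on sieves of bounded log-densities, by \citet{klopp}.

Our proof rests on three observations. First, the KL divergence has a lower bound, quadratic for small deviations and linear for large ones, that holds on the whole family. The MLE can therefore be compared directly with any member of the family, without an information projection, localization or smallness of the bias. Second, uncorrelated scores make the Karhunen--Lo\`eve expansion orthogonal in mean square for the Sobolev inner product too. The remainder is thus bounded in probability in $L^\infty$, with no condition on the eigenfunctions. Third, the family depends on the sample eigenfunctions only through their span, so they need not be estimated one at a time.

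The ingredients have precedents. Lower bounds of this shape are familiar from self-concordant analysis \citep{bach}, and absorbing the empirical term into the loss is standard in model selection. Convergence of Karhunen--Lo\`eve expansions in stronger norms was studied by \citet{kadota} and \citet{steinwart}. Our $L^2$ eigenspace bound is that of \citet{davis}, and reading the same identity in $L^\infty$ follows two-to-infinity perturbation theory for matrices \citep{cape,damle}. Pre-smoothing is handled along the lines of \citet{petersen}. Our contribution is to combine these ideas into a short argument. Apart from textbook facts, the only result we use without proof is Weyl's inequality, stated in Section~\ref{sec:space}.

Section~\ref{sec:model} recalls the estimator and Section~\ref{sec:theory} states the results. The conditions on pre-smoothing are in the Appendix. The Supplementary Material that follows it contains the complete proof.

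\section{Models and Methods}\label{sec:model}

\subsection{Data Setup}

The setting is that of \citet{qdz}. Let $\calP$ be a family of densities on a compact interval $\calT$, and let $p,p_1,\dots,p_n$ be i.i.d.\ random elements of $\calP$. From each $p_i$ we observe a training sample of size $N_i\ge m=m(n)$, which yields a pilot density estimate $\check p_i$. Given $p$ and the training data, the fitting sample $X_1,\dots,X_N$ is i.i.d.\ with density $p$. The goal is to estimate $p$.

Write $\psi q=\log q-|\calT|^{-1}\int\log q$, where all integrals are over $\calT$. Let $u\otimes v$ be the operator $w\mapsto\inner{v}{w}u$ on $L^2(\calT)$, and put
\[
f=\psi p,\qquad \mu=Ef,\qquad g=f-\mu,\qquad \calG=E(g\otimes g).
\]
The covariance operator $\calG$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\vphi_k$. Let $V_K=\spn\{\vphi_1,\dots,\vphi_K\}$.

\subsection{Approximating Family and Fitting}

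With $\check f_i=\psi\check p_i$, set
\[
\hat\mu=\frac1n\sum_{i\le n}\check f_i,\qquad
\hat\calG=\frac1n\sum_{i\le n}(\check f_i-\hat\mu)\otimes(\check f_i-\hat\mu),
\]
and define $\hat\lambda_k$, $\hat\vphi_k$ and $\hat V_K$ from $\hat\calG$ as above. The approximating family is
\[
\hat\calP_K=\Big\{e^{\hat\mu+v}\Big/\int e^{\hat\mu+v}\;:\;v\in\hat V_K\Big\}.
\]
The estimator $\hat p_{N,K}$ maximizes $\sum_{j\le N}\log q(X_j)$ over $q\in\hat\calP_K$, and its loss is measured by $\kl{p}{q}=\int p\log(p/q)$. Where this construction fails, $\hat p_{N,K}$ may be defined arbitrarily. We will show that the probability of failure tends to zero.

\section{Theoretical Results}\label{sec:theory}

We keep the labels that \citet{qdz} give to their conditions. Besides (D1), (D2) and (S1) in the Appendix, which specify the $L^2$ rate $b_m$ and the $L^\infty$ rate $a_m$ of the pilot estimator, we assume the following.
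\begin{enumerate}[label=(A\arabic*)]
\item For some $M>1$, each $q\in\calP$ is of class $C^1$ with $1/M\le q\le M$ and $|q'|\le M$.
\end{enumerate}
For a finite-dimensional space $W$ of bounded functions, let
\[
\alpha(W)=\sup\{\norm{v}_\infty: v\in W,\ \norm{v}_2=1\}\ \ge\ |\calT|^{-1/2}.
\]
Write
\[
\alpha_K=\alpha(V_K),\qquad \gamma_K=\lambda_K-\lambda_{K+1},\qquad
\eps_2=n^{-1/2}+b_m,\qquad \eps_\infty=n^{-1/2}+a_m .
\]

\subsection{Main Consistency Results}

\begin{thm}\label{thm:main}
Assume (A1), (D1), (D2) and (S1). Let $n,N\to\infty$, and let $K$ be fixed or tend to infinity, with $\gamma_K>0$ and
\begin{equation}\label{eq:growth}
\alpha_K\sqrt{K/N}\to0,\qquad
\frac{\eps_\infty}{\lambda_K}=O(1),\qquad
\frac{\eps_2}{\gamma_K\lambda_K}=O(1).
\end{equation}
Then $\hat p_{N,K}$ exists and is unique with probability tending to one, and
\begin{equation}\label{eq:rate}
\kl{p}{\hat p_{N,K}}=O_p\bigg(\frac{\eps_2^2}{\gamma_K^2}+\sum_{k>K}\lambda_k+\frac KN\bigg).
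\end{equation}
\end{thm}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The original theorem is stated in terms of
\[
\delta_k=\tfrac12\inf_{l\ne k}|\lambda_k-\lambda_l|,\qquad
A_K=2\max\Big\{|\calT|^{-1/2},\Big(\sum_{k\le K}\norm{\vphi_k'}_\infty\Big)^{1/3}\Big\}.
\]

\begin{corollary}[Theorem 5.1 of \citealp{qdz}]\label{cor:qdz}
Assume (A1), (D1), (D2), (S1) and $\delta_k>0$ for all $k$. Let $n,N,K\to\infty$ with
\[
A_K\sqrt{K/N}\to0,\qquad
\eps_\infty\sum_{k\le K}\lambda_k^{-1}=O(1),\qquad
\eps_2\sum_{k\le K}(\delta_k\lambda_k)^{-1}=O(1).
\]
Then
\[
\kl{p}{\hat p_{N,K}}=O_p\bigg(\Big(\frac1n+b_m^2\Big)\Big(K+\sum_{k\le K}\delta_k^{-1}\Big)^2+\sum_{k>K}\lambda_k+\frac KN\bigg).
\]
\end{corollary}
\begin{proof}
Since $\gamma_K\ge2\delta_K$ and $\eps_2^2\le2(1/n+b_m^2)$, it suffices to check that $\alpha_K\le A_K$. This norm comparison is the reason \citet{qdz} introduce $A_K$. By (A1), each $\vphi_k=\lambda_k^{-1}E(\inner{g}{\vphi_k}g)$ is Lipschitz and has integral zero. Hence any $v\in V_K$ with $\norm{v}_2=1$ vanishes at some $t_0$, and
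\[
|v(t)|^3=\Big|\int_{t_0}^t3v^2v'\Big|\le3\norm{v'}_\infty\le3\sum_{k\le K}\norm{\vphi_k'}_\infty\le A_K^3 .\qedhere
\]
\end{proof}

The original statement has the same conclusion and further hypotheses, which we have omitted because they are not used. These are a sign convention for the sample eigenfunctions, the growth conditions $KA_K\eps_2\to0$ and $A_K\eps_2\sum_{k\le K}\delta_k^{-1}\to0$, and condition (C1), which requires that, as $J\to\infty$,
\[
\Big(\sum_{k\le J}\norm{\vphi_k'}_\infty\Big)\sum_{k>J}\lambda_k=O(1),\qquad
\Big(\sum_{k\le J}\norm{\vphi_k'}_\infty\Big)^{2/3}\sum_{k>J}\lambda_k=o(1).
\]
Theorem~\ref{thm:main} also allows ties among the first $K$ eigenvalues. If $\calG$ has finite rank and $K$ equals that rank, it gives the rate $1/n+b_m^2+1/N$.

\subsection{Choice of $K$}

Suppose that $\lambda_k\asymp k^{-r}$ and $\gamma_k\asymp k^{-r-1}$ with $r\ge3$, and that $\norm{\vphi_k'}_\infty=O(k)$, so that $\alpha_K=O(K^{2/3})$. Suppose also that the training samples are large enough for $b_m=O(n^{-1/2})$ and $a_m=O(n^{-1/4})$. Then $K\asymp\min\{n^{1/(4r+2)},N^{1/r}\}$ satisfies \eqref{eq:growth}, and
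\[
\kl{p}{\hat p_{N,K}}=O_p\big(n^{-(r-1)/(4r+2)}+N^{-1+1/r}\big).
\]
Proposition~5.1 of \citet{qdz} has $4r+4$ in place of $4r+2$.

\appendix
\section{Assumptions for Pre-smoothing}

Let $\check q_L$ be the pilot estimate computed from $L$ i.i.d.\ observations with density $q$; it is assumed to be a density. The following conditions were adapted by \citet{qdz} from \citet{petersen}. They involve positive sequences $a_L,b_L\to0$ and a constant $R>0$.
\begin{enumerate}
\item[(D1)] $\sup_{q\in\calP}E\norm{\check q_L-q}_2^2=O(b_L^2)$ as $L\to\infty$.
\item[(D2)] $\sup_{q\in\calP}P(\norm{\check q_L-q}_\infty>Ra_L)\to0$ as $L\to\infty$.
\item[(S1)] As $n\to\infty$, the lower bound $m=m(n)\le\min_iN_i$ diverges, and for sample sizes $L=L(n)\ge m$,
\[
n\sup_{q\in\calP}P(\norm{\check q_L-q}_\infty>Ra_m)\to0 .
\]
\end{enumerate}
As is implicit in the original theorem, whose rate involves the $N_i$ only through $m$, the bound $O(b_m^2)$ in (D1) is understood to cover all sample sizes $L\ge m$. This is automatic when $b_L$ is non-increasing.

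\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{The Fitting Step}

This section is deterministic. Fix a density $p$ with $1/M\le p\le M$, points $X_1,\dots,X_N\in\calT$, a bounded function $\nu$, and a finite-dimensional space $W$ of bounded functions with integral zero and $\alpha=\alpha(W)<\infty$. For $v\in W$ let
\[
q_v=\frac{e^{\nu+v}}{\int e^{\nu+v}},\qquad D_v=\kl{p}{q_v},\qquad \ell(v)=\frac1N\sum_{j\le N}\log q_v(X_j).
\]
Let $Z$ be the norm on $(W,\norm{\cdot}_2)$ of the linear functional
\[
\zeta(h)=\frac1N\sum_{j\le N}h(X_j)-\int hp .
\]

\begin{ps}\label{ps:fit}
If $16M\alpha Z\le1$, then $\ell$ has a unique maximizer $\hat v$, and
\[
D_{\hat v}\le3D_{v_0}+16MZ^2\qquad\text{for every }v_0\in W.
\]
\end{ps}
\begin{proof}
Let $\rho(x)=e^x-1-x$, so that $D_v=\int p\,\rho(\log(q_v/p))$. We have $\rho(x)\ge x^2/(2+|x|)$. This is clear for $x\ge0$. For $x=-t<0$ it reads $(2+t)e^{-t}\ge2-t$, where the left side is convex on $[0,\infty)$ and the right side is its tangent at $0$. Since $t^2/(2+t)$ increases on $[0,\infty)$ and $\max(|x|,|y|)\ge|x-y|/2$, it follows that
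\begin{equation}\label{eq:scalar}
\rho(x)+\rho(y)\ge\frac{(x-y)^2}{8+2|x-y|}.
\end{equation}

Fix $v,v_0\in W$, and put $h=v-v_0$ and $S=D_v+D_{v_0}$. Then $\log(q_v/q_{v_0})=h-c$, where $c=\log\int e^hq_{v_0}$ satisfies $|c|\le\norm{h}_\infty$. Thus $\norm{h-c}_\infty\le2\alpha\norm{h}_2$, while $\norm{h-c}_2\ge\norm{h}_2$ because $\int h=0$. Take $x=\log(q_v/p)$ and $y=\log(q_{v_0}/p)$ in \eqref{eq:scalar} and integrate against $p\ge1/M$. This gives $\norm{h}_2^2\le MS(8+4\alpha\norm{h}_2)$, and hence
\begin{equation}\label{eq:global}
\norm{h}_2\le\sqrt{8MS}+4M\alpha S .
\end{equation}

Now suppose that $\ell(v)\ge\ell(v_0)$. Since $\ell(v)-\ell(v_0)=D_{v_0}-D_v+\zeta(h)$,
\[
D_v-D_{v_0}\le Z\norm{h}_2\le Z\sqrt{8MS}+4M\alpha ZS\le\Big(8MZ^2+\frac S4\Big)+\frac S4 ,
\]
which rearranges to $D_v\le3D_{v_0}+16MZ^2$. By \eqref{eq:global}, the closed set $\{v:\ell(v)\ge\ell(v_0)\}$ is therefore bounded. So $\ell$ attains its maximum, at a point obeying the asserted bound. The maximizer is unique because the second derivative of $\ell$ at $v$ in a direction $h\ne0$ is $-\operatorname{var}_{q_v}(h)<0$.
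\end{proof}

\section{The Training Step}

From here on we assume (A1), (D1), (D2), (S1) and $\gamma_K>0$. The letter $C$ denotes constants depending only on $M$ and $|\calT|$. For $s\in\{2,\infty\}$, $\norm{\cdot}_{2\to s}$ is the operator norm from $L^2$ to $L^s$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $V_K$, and let $Q=I-\Pi$.

Let $H$ be the Hilbert space of absolutely continuous $u$ with $\int u=0$ and $u'\in L^2$, with inner product $\inner{u}{v}_H=\int u'v'$. Every $u\in H$ has a zero, so $\norm{u}_s\le C\norm{u}_H$ for $s\in\{2,\infty\}$. By (A1), $|f'|=|p'/p|\le M^2$, so $\norm{g}_H\le C$. It follows that $\norm{\calG u}_H\le C\norm{u}_2$. Since $\Pi u=\calG\sum_{k\le K}\lambda_k^{-1}\inner{u}{\vphi_k}\vphi_k$, we obtain $V_K\subset H$ and
\begin{equation}\label{eq:apriori}
\norm{\calG}_{2\to\infty}\le C,\qquad \norm{\Pi}_{2\to\infty}\le C/\lambda_K\le C/\gamma_K .
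\end{equation}

\subsection{Truncation}

\begin{ps}\label{ps:tail}
$E\norm{Qg}_2^2=\sum_{k>K}\lambda_k$ and $E\norm{Qg}_\infty^2\le C$.
\end{ps}
\begin{proof}
The first expectation is the trace of $Q\calG Q$. For the second, let $\eta_k=\inner{g}{\vphi_k}$. For $k\le K$ we have $E(\eta_kQg)=Q\calG\vphi_k=0$, so
\[
E\inner{\Pi g}{Qg}_H=\sum_{k\le K}\inner{\vphi_k}{E(\eta_kQg)}_H=0 .
\]
Hence $E\norm{Qg}_H^2\le E\norm{g}_H^2\le C$.
\end{proof}

\subsection{Mean and Covariance}

\begin{ps}\label{ps:moments}
With probability tending to one, all the $\check f_i$ are well defined and bounded. For $s\in\{2,\infty\}$, both $\norm{\hat\mu-\mu}_s$ and $d_s:=\norm{\hat\calG-\calG}_{2\to s}$ are $O_p(\eps_s)$.
\end{ps}
\begin{proof}
By (S1) and a union bound, $\max_i\norm{\check p_i-p_i}_\infty\le Ra_m\le1/(2M)$ with probability tending to one. We work on this event, where $\check p_i\ge1/(2M)$. The logarithm is $2M$-Lipschitz on $[1/(2M),\infty)$, and centering at most doubles either norm. So $e_i=\check f_i-\psi p_i$ satisfies $\norm{e_i}_s\le4M\norm{\check p_i-p_i}_s$. Using (D1) and Markov's inequality when $s=2$, we get
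\begin{equation}\label{eq:pilot}
\max_i\norm{e_i}_\infty\le2,\qquad \frac1n\sum_i\norm{e_i}_s=O_p(\eps_s).
\end{equation}
With $g_i=\psi p_i-\mu$,
\begin{align*}
\hat\mu-\mu&=\frac1n\sum_ig_i+\frac1n\sum_ie_i,\\
\hat\calG-\calG&=\frac1n\sum_i(g_i\otimes g_i-\calG)
+\frac1n\sum_i\{e_i\otimes(g_i+e_i)+g_i\otimes e_i\}\\
&\qquad-(\hat\mu-\mu)\otimes(\hat\mu-\mu).
\end{align*}
In each identity the first term is an average of bounded, centered, i.i.d.\ elements of a Hilbert space, namely $H$ or the Hilbert--Schmidt operators from $L^2$ to $H$. Its expected squared norm in that space is at most $C/n$, so it is $O_p(n^{-1/2})$ in the weaker norm $\norm{\cdot}_s$ or $\norm{\cdot}_{2\to s}$. The remaining terms are $O_p(\eps_s)$ by \eqref{eq:pilot}, the bound $\norm{g_i}_\infty\le C$, and $\norm{u\otimes v}_{2\to s}=\norm{u}_s\norm{v}_2$.
\end{proof}

\subsection{The Leading Eigenspace}\label{sec:space}

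Weyl's inequality states that the $k$th largest eigenvalues of two compact, self-adjoint, non-negative operators differ by at most the operator norm of their difference. In particular, $|\hat\lambda_K-\lambda_K|\le d_2$. For $s\in\{2,\infty\}$ define
\[
\beta_s=\sup\{\norm{Qv}_s: v\in\hat V_K,\ \norm{v}_2=1\}.
\]

\begin{ps}\label{ps:space}
If $d_2\le\gamma_K/4$, then $\hat\lambda_K>0$ and
\[
\beta_2\le\frac{2d_2}{\gamma_K}\le\frac12,\qquad
\beta_\infty\le\frac{C}{\lambda_K}\Big(d_\infty+\frac{d_2}{\gamma_K}\Big).
\]
\end{ps}
\begin{proof}
By Weyl's inequality, $\hat\lambda_K\ge\lambda_K/2>0$ and $\hat\lambda_K-\lambda_{K+1}\ge\gamma_K/2$. A unit vector $v\in\hat V_K$ can thus be written as $v=\hat\calG w$, with $w\in\hat V_K$ and $\norm{w}_2\le1/\hat\lambda_K$. Since $Q$ commutes with $\calG$,
\[
Qv=\calG Qw+Q(\hat\calG-\calG)w .
\]
Here $\norm{Qw}_2\le\beta_2/\hat\lambda_K$, and $\calG$ has norm $\lambda_{K+1}$ on the range of $Q$. Taking $L^2$ norms gives
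\[
\hat\lambda_K\beta_2\le\lambda_{K+1}\beta_2+d_2,
\]
which implies the first bound. Taking $L^\infty$ norms, with $Q=I-\Pi$ in the last term, and using \eqref{eq:apriori} gives
\[
\hat\lambda_K\beta_\infty\le C\beta_2+d_\infty+Cd_2/\gamma_K,
\]
which implies the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We have $\eps_2/\gamma_K\to0$. This is clear for fixed $K$, and otherwise follows from \eqref{eq:growth} because $\lambda_K\to0$. By Proposition~\ref{ps:moments}, we may therefore work on an event, determined by the training data and of probability tending to one, on which the $\check f_i$ are bounded and $d_2\le\gamma_K/4$. On it $\hat\lambda_K>0$, so $\hat V_K$ lies in the range of $\hat\calG$ and consists of bounded functions with integral zero. Propositions~\ref{ps:moments} and~\ref{ps:space} with \eqref{eq:growth} give
\begin{equation}\label{eq:beta}
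\beta_2\le1/2,\qquad \beta_2=O_p(\eps_2/\gamma_K),\qquad \beta_\infty=O_p(1).
\end{equation}
We apply Proposition~\ref{ps:fit} with $\nu=\hat\mu$ and $W=\hat V_K$.

\emph{Checking the hypothesis.} For $v\in\hat V_K$,
\[
\norm{v}_\infty\le\norm{\Pi v}_\infty+\norm{Qv}_\infty\le(\alpha_K+\beta_\infty)\norm{v}_2 .
\]
As $\alpha_K\ge|\calT|^{-1/2}$, this shows that $\alpha(\hat V_K)=O_p(\alpha_K)$. Given $p$ and the training data, $Z^2=\sum_{k\le K}\zeta(\hat\vphi_k)^2$ has expectation at most $N^{-1}\sum_{k\le K}\int\hat\vphi_k^2\,p\le MK/N$. Hence $Z^2=O_p(K/N)$, and $\alpha(\hat V_K)Z=o_p(1)$ by \eqref{eq:growth}. With probability tending to one, the MLE therefore exists, is unique, and satisfies
\begin{equation}\label{eq:oracle}
\kl{p}{\hat p_{N,K}}\le3D_{v_0}+16MZ^2\qquad\text{for every }v_0\in\hat V_K.
\end{equation}

\emph{Choosing $v_0$.} Since $\beta_2\le1/2$, we have $\norm{\Pi v}_2\ge\norm{v}_2/2$ on $\hat V_K$. So $\Pi$ is a bijection between the $K$-dimensional spaces $\hat V_K$ and $V_K$. Choose $v_0\in\hat V_K$ with $\Pi v_0=\Pi g$; then $\norm{v_0}_2\le2\norm{g}_2\le C$. The density $q_{v_0}$ is proportional to $pe^u$, where
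\[
u=\hat\mu+v_0-f=(\hat\mu-\mu)+Qv_0-Qg .
\]
Thus $\norm{u}_s\le\norm{\hat\mu-\mu}_s+C\beta_s+\norm{Qg}_s$ for $s\in\{2,\infty\}$. By Propositions~\ref{ps:tail} and~\ref{ps:moments}, \eqref{eq:beta} and $\gamma_K\le\lambda_1$,
\[
\norm{u}_\infty=O_p(1),\qquad \norm{u}_2^2=O_p\Big(\eps_2^2/\gamma_K^2+\sum_{k>K}\lambda_k\Big).
\]
Finally, $\log x\le x-1$ and Taylor's formula give
\[
D_{v_0}=\log\int pe^u-\int pu\le\int p\,(e^u-1-u)\le\frac M2\,e^{\norm{u}_\infty}\norm{u}_2^2 .
\]
Substituting this and $Z^2=O_p(K/N)$ into \eqref{eq:oracle} proves \eqref{eq:rate}. \qed

\end{document}
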